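\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bo}{\beta^o}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\Sop}{\|\Sigma^{-1}\|_{\mathrm{op},1}}

\begin{document}

\title{Confidence intervals for high-dimensional Cox models without moment or eigenvalue conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct confidence intervals for a linear combination of the coefficients in a sparse, high-dimensional Cox model. The main theorem of \citet{YBS} requires bounded covariates, a compatibility condition and a sparse inverse information matrix. We replace these by a single requirement: a truncated version of the efficient information for the target is bounded away from zero. The covariates may be time-dependent and collinear, and need not have any finite moment. With $n$ individuals, $p$ covariates and at most $s$ non-zero coefficients, our estimator has error $O_p\bigl(n^{-1/2}+s\log(np)/n\bigr)$, and we prove a matching minimax lower bound. When $s\log(np)=o(n^{1/2})$, it yields valid Gaussian confidence intervals, with variance at most the reciprocal of the truncated information, up to a factor arbitrarily close to one. The procedure involves a search over supports and is not computationally efficient.
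\end{abstract}

\section{Introduction}

In the proportional hazards model of \citet{Cox}, an individual with covariate vector $Z(t)\in\R^p$ fails at time $t$ at rate
\begin{equation}\label{eq:cox}
\lambda_0(t)\exp\{\beta^{o\top}Z(t)\},
\end{equation}
where the baseline hazard $\lambda_0$ and the coefficient vector $\bo$ are unknown. From $n$ right-censored observations, we seek a confidence interval for $\theta^o:=c^\top\bo$, where $c\neq0$ is given. For fixed $p$, the theory of \citet{AG} provides one, with asymptotic variance $c^\top\Sigma^{-1}c$, where $\Sigma$ is the information matrix of the partial likelihood.

Suppose now that $p$ may exceed $n$, and that $\bo$ has $d_o$ non-zero components. \citet[Theorem~1]{YBS} obtain the same variance by debiasing the Lasso, following \citet{ZZ} and \citet{vdG}. They assume that the covariate paths are bounded and Lipschitz, that the observed time has a bounded density and a finite moment, that a compatibility condition holds, and that for some $\delta_0>0$,
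\begin{equation}\label{eq:ybs}
\Sop^2\max\Bigl\{\frac{d_o\log(np)}{n^{1/2}},\,n^{-(1/3-\delta_0)}\Bigr\}\max_j r_j=o\bigl(\log^{-1/2}(np)\bigr),
\end{equation}
where $r_j$ is the number of non-zero entries in the $j$th column of $\Sigma^{-1}$. They suggest that boundedness could probably be relaxed to a tail condition.

Related results have similar requirements. \citet{FNL} and \citet{Kong} assume bounded covariates, a finite follow-up time, a lower bound on the eigenvalues of $\Sigma$ and sparsity in $\Sigma^{-1}$; the second paper allows $d_o=o(n^{1/2}/\log p)$. \citet{Fan} extend the approach of \citet{YBS} to causal inference. \citet{XNL} remove the sparsity of $\Sigma^{-1}$, but keep the other conditions and need $p=o(n^{1/2})$. Outside survival analysis, \citet{VO} debias the Lasso in linear regression under moment conditions, and \citet{ZhuZhou} study estimation in generalised linear models with heavy-tailed covariates. In the Gaussian linear model with a well-conditioned design, \citet{CG} show that the optimal interval length for one coefficient is of order $n^{-1/2}+d_o(\log p)/n$.

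Our main result (Theorem~\ref{thm:main}) shows that this rate is attainable in the Cox model with no tail condition at all. It also needs no eigenvalue or compatibility condition, no structure in $\Sigma^{-1}$, and no regularity of the covariate paths or of the censoring distribution. Apart from sparsity of $\bo$, we assume only that the efficient information $\inf\{v^\top\Sigma v:c^\top v=1\}$ remains bounded away from zero when the integral defining $v^\top\Sigma v$ is truncated. For example, with time-independent covariates and mild conditions on the hazard and the censoring, this holds for the coefficient of a binary treatment whose propensity score is bounded away from zero and one, whatever the distribution of the other covariates.

There are two main difficulties. First, without moments the score cannot be expanded in $\beta$. We therefore choose bounded weights that balance exact differences of failure probabilities, and we prove that suitable weights exist by a Poisson sampling argument (Proposition~\ref{prop:infl}). Second, weights fitted to all the risk sets depend on who failed, so they are not predictable and the martingale structure is lost. We fit the weights on a small auxiliary sample, record what each time interval contributes to the balance, and reproduce these contributions in the main sample one interval at a time (Proposition~\ref{prop:weights}).

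Several ingredients come from earlier work. Trading variance against worst-case imbalance is the approach of \citet{JM}, \citet{AIW} and \citet{HW}. Our matched sets are a form of nested case-control sampling \citep{Thomas,GL}. Our assumption is a small-ball condition in the sense of \citet{Mendelson}, imposed only relative to the target, and the Poisson argument is a variant of Maurey's empirical method \citep{Pisier}. The analysis of the initial estimator follows \citet{WS}, and the lower bound uses a mixture over supports, as in \citet{CG}.

Section~\ref{sec:meth} defines the estimator, and Section~\ref{sec:theory} states and proves the main result. Section~\ref{sec:cases} verifies our assumption in examples, returns to the setting of \citet{YBS} and gives the lower bound. Auxiliary lemmas are in the Appendix.

We use the following notation. For a vector $v$, we write $\|v\|_0$ for its number of non-zero entries, and $\|v\|_1$, $\|v\|$, $\|v\|_\infty$ for the usual norms. For a matrix, $\|\cdot\|_{\mathrm{op},1}$ is the largest $\ell_1$ norm of a column. The $j$th standard basis vector is $e_j$. We put $\phi_M(y):=\max\{-M,\min(y,M)\}$ and $\phi:=\phi_1$. The law of the data, $p$ and $c$ may all depend on $n$. The letter $C$ denotes a constant that depends only on the quantities $k$ and $M$ introduced below, and it may change from line to line.

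\section{Methodology}\label{sec:meth}

We observe $n$ independent copies of $(T,\delta,\{Z(t):t\le T\})$, where $T\in[0,\infty)$ is the observed time and $\delta$ indicates failure. Let $N(t):=1_{\{T\le t,\delta=1\}}$ and $Y(t):=1_{\{T\ge t\}}$. Each individual has a filtration for which $T$ is a stopping time, $Z$ is predictable, and $N$ has intensity $Y(t)$ times~\eqref{eq:cox}. These filtrations are independent, and $(\mathcal F_t)$ denotes the filtration that they generate. This covers the model of \citet{YBS}, and also allows internal covariates.

The procedure has four tuning parameters: a sparsity bound $s\ge1$, a group size $k\ge4$, a follow-up level $\eta\in(0,1/2]$ and a weight bound $B\ge1$. From them we define
\begin{equation}\label{eq:tuning}
\begin{gathered}
D:=s\log(np),\qquad \zeta_n:=\frac{D\log(1/\eta)}{n},\\
a_n:=n^{1/2}B\zeta_n,\qquad L:=n^{1/2}\max(1,a_n^{-1/2}).
\end{gathered}
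\end{equation}

\subsection{Matched sets}

Split the individuals into subsamples $0,1,2,3$, of sizes $n_0=n_1=n_2=\lfloor n/k\rfloor$ and $n_3=n-3n_0$. Let $R:=\lceil k^2\log(1/\eta)\rceil+2$ and $t_0:=0$. For $r=1,\ldots,R$, let $t_r$ be the $\lceil n_0e^{-r/k^2}\rceil$th largest observed time in subsample $0$. We call $(t_{r-1},t_r]$ \emph{round} $r$, and we ignore empty rounds.

In round $r$, take the members of subsample $m\in\{1,2,3\}$ with $T>t_{r-1}$, in the order of their labels. Divide them into $n_{m,r}$ groups of size $k$, leaving out fewer than $k$. A group yields a \emph{matched set} if one of its members fails during the round while all $k$ are at risk. A matched set $b$ consists of its \emph{design}, namely the failure time and the covariate vectors $x_{b1},\ldots,x_{bk}$ at that time, together with the index $J_b$ of the member who failed. Let $\cM_{m,r}$ be the collection of these sets, and let $\cM_m:=\bigcup_r\cM_{m,r}$.

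Define the probability vector $\pi_b(\beta)\in\R^k$ by
\[
\pi_{bi}(\beta):=\frac{\exp(\beta^\top x_{bi})}{\sum_{j=1}^k\exp(\beta^\top x_{bj})},
\]
and write $\pi_b^o:=\pi_b(\bo)$. Given the past and all the designs of a round, the indices $J_b$ of that round are independent with laws $\pi_b^o$; see Lemma~\ref{lem:law}.

\subsection{Initial estimator}

Let $\cB:=\{\beta\in\R^p:\|\beta\|_0\le s\}$ and $\ell_r(\beta):=\sum_{b\in\cM_{1,r}}\log\pi_{bJ_b}(\beta)$. With the constant $C_*=C_*(k)$ of Lemma~\ref{lem:init}, define
\[
\cC:=\Bigl\{\beta\in\cB:\ \ell_r(\beta)>\sup_{\cB}\ell_r-C_*D\ \text{ for all }r\Bigr\}.
\]
Let $\bh$ be any element of $\cC$, for instance the first in an enumeration of the rational points of $\cB$. Write $u(\beta):=c^\top(\beta-\bh)$, and let $\|\cdot\|_\cC$ be the supremum norm for functions on $\cC$. If $\cC$ is empty or $\|u\|_\cC=\infty$, we set all estimates to zero. Under our assumptions this has probability tending to zero.

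\subsection{The weights}

For $w\in\R^k$ and a probability vector $\pi$, let $\var(w;\pi):=\sum_i\pi_i(w_i-\pi^\top w)^2$. Given weights $w=(w_b)$, with each $w_b\in[-2B,2B]^k$, define
\begin{align*}
V_{m,r}(w)&:=\frac1{n_m}\sum_{b\in\cM_{m,r}}\var\bigl(w_b;\pi_b(\bh)\bigr),\\
A_{m,r}(w)(\beta)&:=\frac1{n_m}\sum_{b\in\cM_{m,r}}w_b^\top\{\pi_b(\beta)-\pi_b(\bh)\}.
\end{align*}
Write $V_m:=\sum_rV_{m,r}$ and $A_m:=\sum_rA_{m,r}$. On subsample $2$ we solve
\begin{equation}\label{eq:aux}
\widetilde w\in\argmin_w\bigl\{V_2(w)+L\|A_2(w)-u\|_\cC\bigr\},
\end{equation}
and record the functions $u_r:=A_{2,r}(\widetilde w)$. On subsample $3$ we solve a separate problem for each round:
\begin{equation}\label{eq:mainw}
(\widehat w_b)_{b\in\cM_{3,r}}\in\argmin_w\bigl\{V_{3,r}(w)+2L\|A_{3,r}(w)-u_r\|_\cC\bigr\}.
\end{equation}
In each case we take the minimiser of least Euclidean norm. Our estimators of $\theta^o$ and of the variance are
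\[
\widehat\theta:=c^\top\bh+\frac1{n_3}\sum_{b\in\cM_3}\bigl\{\widehat w_{bJ_b}-\widehat w_b^\top\pi_b(\bh)\bigr\},
\qquad \widehat\sigma^2:=\frac n{n_3}V_3(\widehat w).
\]
The error has the exact decomposition
\begin{equation}\label{eq:decomp}
\widehat\theta-\theta^o=\frac1{n_3}\sum_{b\in\cM_3}\bigl(\widehat w_{bJ_b}-\widehat w_b^\top\pi_b^o\bigr)+\bigl\{A_3(\widehat w)(\bo)-u(\bo)\bigr\}.
\end{equation}
Problem~\eqref{eq:mainw} uses subsample $3$ only through the designs of round $r$, so the first, dominant term is a sum of martingale differences. When $\bo\in\cC$, the second, remainder term is at most $\|A_3(\widehat w)-u\|_\cC$ in absolute value.

\section{Theory}\label{sec:theory}

\subsection{Assumptions and main result}

Let $G(t):=\PP(T\ge t)$, let $F_1(dt):=\PP(T\in dt,\delta=1)$, and let $P_t$ be the law of $Z(t)$ given $T\ge t$. Then
\[
F_1(dt)=G(t)\lambda_0(t)\Bigl\{\int e^{\beta^{o\top}x}\,P_t(dx)\Bigr\}\,dt .
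\]
Since $F_1$ has mass at most one, the relative risk
\[
\rho_t(x):=e^{\beta^{o\top}x}\Big/\int e^{\beta^{o\top}z}\,P_t(dz)
\]
is well defined for $F_1$-almost every $t$. Define a measure of mass at most $1/2$ by
\[
Q(dt,dx,dx'):=\tfrac12\rho_t(x)\rho_t(x')\,P_t(dx)\,P_t(dx')\,F_1(dt),
\]
and write $\Delta:=x-x'$. Under $Q$, the vectors $x$ and $x'$ are drawn independently from the covariate distribution of an individual who fails at time $t$. The information matrix of \citet{YBS}, when it exists, is therefore $\Sigma=\int\Delta\Delta^\top dQ$. If it is invertible, then
\[
\frac1{c^\top\Sigma^{-1}c}=\inf_{v:\,c^\top v=1}\int(v^\top\Delta)^2\,dQ .
\]
Let $E(M,\eta):=\{(t,x,x'):\rho_t(x)\le M,\ \rho_t(x')\le M,\ G(t)\ge\eta\}$. The \emph{truncated efficient information} is
\[
I_M:=\inf_{v:\,c^\top v=1}\int_{E(M,1/M)}\min\{(v^\top\Delta)^2,M^2\}\,dQ,
\]
which is defined for every law. Our assumptions are as follows.
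\begin{description}
\item[(B1)] $d_o:=\|\bo\|_0\le s$, and $s\log(np)=o(n)$.
\item[(B2)] There are constants $M\ge2$ and $\nu>0$ such that $I_M\ge\nu^{-2}$ for all $n$.
\end{description}
Condition (B2) says that no linear combination $v^\top Z$ with $c^\top v=1$ is nearly constant among individuals who fail at the same time. It gives no upper bound on the covariates, and it does not require $\bo$ to be identifiable. Some truncation is unavoidable. Indeed, let $p=1$ and $\bo=0$, with no censoring, and let $Z=n$ with probability $n^{-2}$ and $Z=0$ otherwise. Then $\Sigma\to1$, although all the observed covariates vanish with probability tending to one.

A third condition is used only to show that the coverage is exact rather than conservative. It concerns a single covariate.
\begin{description}
\item[(B3)] $s>d_o$, and for some $j=j_n$ with $c_j\ne0$,
\[
\iint x_j^2\{1+\rho_t(x)\}\,P_t(dx)\,F_1(dt)=O(c_j^2).
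\]
\end{description}

\begin{theorem}\label{thm:main}
Assume \textup{(B1)} and \textup{(B2)}, and fix $\epsilon\in(0,1]$. Let $\eta=1/M$, and let $k$ and $B$ be sufficiently large constants, depending only on $(M,\nu,\epsilon)$.
\begin{enumerate}[(i)]
\item We have $\widehat\theta-\theta^o=O_p\bigl(n^{-1/2}+s\log(np)/n\bigr)$.
\item If $s\log(np)=o(n^{1/2})$, then $\PP\{\widehat\sigma\le(1+\epsilon)\nu\}\to1$. Moreover, on an extension of the probability space,
\[
n^{1/2}(\widehat\theta-\theta^o)=\widehat\sigma\xi_n+o_p(1),\qquad \xi_n\stackrel d\to\mathcal N(0,1).
\]
\item If in addition \textup{(B3)} holds, then $n^{1/2}(\widehat\theta-\theta^o)/\widehat\sigma\stackrel d\to\mathcal N(0,1)$.
\end{enumerate}
\end{theorem}

Let $z_{\alpha/2}$ be the upper $\alpha/2$ quantile of the standard normal law. By (ii), for any fixed $\sigma_0>0$, however small, the interval with endpoints
\[
\widehat\theta\pm z_{\alpha/2}\,n^{-1/2}\max(\widehat\sigma,\sigma_0)
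\]
has asymptotic coverage at least $1-\alpha$. Under (B3) we may take $\sigma_0=0$, and the coverage tends to $1-\alpha$. The theorem holds along every sequence of laws that satisfies its assumptions, with the same tuning. The rate in (i) and the coverage guarantee are therefore uniform over the laws with $d_o\le s$ and $I_M\ge\nu^{-2}$.

\subsection{Proof of Theorem~\ref{thm:main}}

We first deduce from (B2) that the target has a bounded influence function. We then study the initial estimator, the remainder term and the dominant term in turn.

\subsubsection{The influence function}

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_E$ for the inner product and norm of $L^2(E,Q)$, where $E:=E(M,\eta)$. Let $q(v):=\|\phi(v^\top\Delta)\|_E^2$.

\begin{proposition}\label{prop:infl}
Assume \textup{(B2)}, and let $\eta=1/M$ and $\epsilon\in(0,1]$. Put $\nu':=(1+\epsilon)\nu$ and $B_0:=(4M\nu'/\epsilon)^2$. There is a function $g$ on $E$, with $|g|\le B_0$ and $\|g\|_E\le\nu'$, such that
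\begin{equation}\label{eq:infl}
\bigl|c^\top v-\langle g,\phi(v^\top\Delta)\rangle\bigr|\le B_0\,q(v)\qquad\text{whenever }q(v)\le1/B_0 .
\end{equation}
\end{proposition}

\begin{proof}
For $a\ge0$ we have $|\phi_M(ay)|\ge\min(a,1)|\phi_M(y)|$. Hence (B2) gives
\begin{equation}\label{eq:scale}
\|\phi_M(v^\top\Delta)\|_E\ge\min(|c^\top v|,1)/\nu\qquad\text{for all }v\in\R^p.
\end{equation}
Let $\mathcal V:=\{v:q(v)\le1/B_0\}$. Since $|\phi_M|\le M|\phi|$ and $B_0>M^2\nu^2$, it follows that $(c^\top v)^2\le M^2\nu^2q(v)$ on $\mathcal V$.

Take finitely many $v_l\in\mathcal V$ and numbers $\mu_l\ge0$ with $\sum_l\mu_lc^\top v_l=1$. Put
\[
f:=\sum_l\mu_l\phi(v_l^\top\Delta),\qquad \bar q:=\sum_l\mu_lq(v_l).
\]
Let $K_l$ be independent Poisson variables with means $\mu_l$, and set
\[
\tilde v:=\sum_lK_lv_l,\qquad \tilde f:=\sum_lK_l\phi(v_l^\top\Delta).
\]
Then $c^\top\tilde v$ has mean one and variance at most $M^2\nu^2\bar q$, and $\E\|\tilde f-f\|_E^2=\bar q$. Also $\tilde v^\top\Delta=\tilde f$, except at those points of $E$ where $|v_l^\top\Delta|>1$ for some $l$ with $K_l\ge1$. The expected $Q$-measure of this set is at most $\sum_l\mu_lq(v_l)=\bar q$. Therefore
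\[
\E\|\phi_M(\tilde v^\top\Delta)-\phi_M(f)\|_E\le(2M+1)\bar q^{1/2}.
\]
Applying~\eqref{eq:scale} to $\tilde v$ and taking expectations, we obtain
\begin{equation}\label{eq:poisson}
\|\phi_M(f)\|_E\ge\frac{1-M\nu\bar q^{1/2}}{\nu}-(2M+1)\bar q^{1/2}\ge\frac1\nu-4M\bar q^{1/2}.
\end{equation}

Let $\mathcal G:=\{g:|g|\le B_0,\ \|g\|_E\le\nu'\}$, which is convex and weakly compact. We claim that some $g\in\mathcal G$ satisfies
\begin{equation}\label{eq:mix}
\sum_l\mu_l\bigl\{c^\top v_l-\langle g,\phi(v_l^\top\Delta)\rangle-B_0q(v_l)\bigr\}\le0 .
\end{equation}
If $\bar q>1/B_0$, take $g=0$. Otherwise~\eqref{eq:poisson} gives $\|\phi_M(f)\|_E\ge1/\nu'$. Then $g:=\phi_M(f)/\|\phi_M(f)\|_E^2$ belongs to $\mathcal G$ and has $\langle g,f\rangle\ge1$, which proves the claim.

By rescaling, the claim holds for every probability vector $\mu$ with $\sum_l\mu_lc^\top v_l>0$. For the remaining probability vectors, $g=0$ satisfies~\eqref{eq:mix}. We now use the minimax theorem of \citet{Sion}: for a convex-concave function on a product of convex sets, one of them compact, that is continuous in each argument, the infimum and supremum may be interchanged. It provides a single $g\in\mathcal G$ for which every bracket in~\eqref{eq:mix} is non-positive. By weak compactness, one $g$ has this property for all $v\in\mathcal V$. Replacing $v$ by $-v$ gives~\eqref{eq:infl}.
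\end{proof}

The rest of the proof uses (B2) only through the following condition, in which $B$ and $\eta$ may vary with $n$. This flexibility is needed in Section~\ref{sec:ybs}.
\begin{description}
\item[(C)] The quantities $k$, $M$ and $\nu'$ are fixed, and
\[
\chi_k:=e^{-3/k}\frac{k-1}{k-2+2M}\ge\frac12 .
\]
We have $d_o\le s$, $\eta\ge(\log n)/n$ and $B^2\zeta_n\to0$. There is a function $g$ on $E$, with $|g|\le B$ and $\|g\|_E\le\nu'$, such that for every fixed $K>0$,
\[
\sup\bigl\{|c^\top v-\langle g,\phi(v^\top\Delta)\rangle|:\ \|v\|_0\le2s,\ q(v)\le K\zeta_n\bigr\}=O(B\zeta_n).
\]
\end{description}
Interchanging $x$ and $x'$ preserves $E$ and $Q$, and changes the sign of $\phi(v^\top\Delta)$. We may therefore replace $g$ by its antisymmetric part, and assume that $g(t,x,x')=-g(t,x',x)$.

\subsubsection{The initial estimator}

Let $G_r$ be the probability that a new individual has $T>t_{r-1}$, given subsample $0$. For a function $f$ of the design, let $\E_rf$ be its expectation for one group in round $r$, with $f:=0$ if the group yields no matched set. Put
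\[
\Pi_rf:=(G_r/k)\,\E_rf,\qquad \Pi:=\sum_r\Pi_r.
\]
For $f\ge0$, the expectation of $\sum_{b\in\cM_m}f$ given subsample $0$ is then at most $n_m\Pi f$. We measure estimation error by the squared Hellinger distance
\[
h_b^2(\beta):=\sum_{i=1}^k\bigl\{\pi_{bi}(\beta)^{1/2}-(\pi^o_{bi})^{1/2}\bigr\}^2 ,
\]
and we omit the subscript $b$ under $\E_r$, $\Pi_r$ and $\Pi$.

\begin{lemma}\label{lem:init}
Assume \textup{(C)}. There is $C_*=C_*(k)$ such that, with probability tending to one, for all $r$,
\[
\sup_\cB\ell_r-\ell_r(\bo)\le(C_*-1)D\qquad\text{and}\qquad\sup_{\beta\in\cC}\Pi_rh^2(\beta)\le CD/n .
\]
On this event, $\bo\in\cC$ and $\sup_{\beta\in\cC}\Pi h^2(\beta)\le C\zeta_n$.
\end{lemma}

\begin{proof}
Condition on the designs in $\cM_{1,r}$, and partition $\cB$ as in Lemma~\ref{lem:cover}. Fix a class and a member $\beta^*$ of it, and put $\bar\pi_{bi}:=\pi_{bi}(\beta^*)+n^{-2}$. Then $\pi_{bi}(\beta)\le\bar\pi_{bi}$ throughout the class. By Lemma~\ref{lem:law}(ii),
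\[
\E\prod_b\Bigl(\frac{\bar\pi_{bJ_b}}{\pi^o_{bJ_b}}\Bigr)^{1/2}
\le\prod_b\Bigl\{1-\frac{h_b^2(\beta^*)}2+\frac kn\Bigr\}
\le\exp\Bigl\{k-\frac12\sum_bh_b^2(\beta^*)\Bigr\}.
\]
Apply Markov's inequality and a union bound over the classes. Since $\sum_bh_b^2$ varies by at most $2k$ within a class, there is $C_1=C_1(k)$ such that, with probability at least $1-e^{-D}$,
\[
\ell_r(\beta)-\ell_r(\bo)\le-\sum_{b\in\cM_{1,r}}h_b^2(\beta)+C_1D\qquad\text{for all }\beta\in\cB .
\]
As $Re^{-D}\to0$, this holds for all $r$ with probability tending to one. Take $C_*:=C_1+1$. This gives the first claim, and also $\sum_bh_b^2(\beta)\le(C_1+C_*)D$ on $\cC$.

By Lemma~\ref{lem:ratio}, it follows that $n_{1,r}\E_rh^2(\beta)\le CD$ for all $\beta\in\cC$ and all $r$, with probability tending to one. Lemma~\ref{lem:grid} gives $n_{1,r}\ge n_1G_r/(2k)$, which proves the second claim. Finally, $R\le C\log(1/\eta)$.
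\end{proof}

From now on we condition on subsamples $0$ and $1$, and suppose that the conclusions of Lemmas~\ref{lem:init} and~\ref{lem:grid} hold. All the bounds below are uniform on this event.

For $w\in[-2B,2B]^k$ we have $\var(w;\pi)=\min_{|a|\le2B}\sum_i\pi_i(w_i-a)^2$. The triangle inequality therefore gives
\begin{equation}\label{eq:sd}
\bigl|\var(w;\pi_b(\beta))^{1/2}-\var(w;\pi_b^o)^{1/2}\bigr|\le4Bh_b(\beta).
\end{equation}

\subsubsection{The remainder term}

We first convert the influence function into population weights.

\begin{lemma}\label{lem:oracle}
Assume \textup{(C)}. There is a function $w^*$ of the design, with values in $[-2B,2B]^k$, such that
\begin{align*}
\Pi\var\bigl(w^*;\pi(\bh)\bigr)&\le\nu'^2/\chi_k+o(1),\\
\sup_{\beta\in\cC}\bigl|\Pi\bigl[w^{*\top}\{\pi(\beta)-\pi(\bh)\}\bigr]-u(\beta)\bigr|&=O(B\zeta_n).
\end{align*}
In particular, $u$ is bounded on $\cC$.
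\end{lemma}

\begin{proof}
Let $\psi(t,x,x')$ be bounded, symmetric in $(x,x')$ and zero outside $E$. Since $\pi^o_i=\rho_t(x_i)/\sum_j\rho_t(x_j)$, Lemma~\ref{lem:law}(i) gives
\begin{equation}\label{eq:pairs}
\Pi\sum_{i<j}\pi_i^o\pi_j^o\,\psi(t,x_i,x_j)=\int_E\psi\chi\,dQ,
\end{equation}
where, for $t$ in round $r$ and independent $X_3,\ldots,X_k\sim P_t$,
\[
\chi(t,x,x'):=\Bigl\{\frac{G(t)}{G_r}\Bigr\}^{k-1}\E\,\frac{k-1}{\rho_t(x)+\rho_t(x')+\sum_{l=3}^k\rho_t(X_l)} .
\]
We have $\E\rho_t(X_l)=1$. By Jensen's inequality and Lemma~\ref{lem:grid}, therefore, $\chi\ge\chi_k$ almost everywhere on $E$.

Let $g_{ij}:=(g/\chi)(t,x_i,x_j)$ if $(t,x_i,x_j)\in E$, and $g_{ij}:=0$ otherwise. Define $w_i^*:=\sum_j\pi_j^og_{ij}$. Then $|w_i^*|\le2B$, and $w^{*\top}\pi^o=0$ because $g_{ij}=-g_{ji}$. Moreover,
\[
\var(w^*;\pi^o)=\sum_{i<j}\pi_i^o\pi_j^og_{ij}(w_i^*-w_j^*)\le\Bigl(\sum_{i<j}\pi_i^o\pi_j^og_{ij}^2\Bigr)^{1/2}\var(w^*;\pi^o)^{1/2}.
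\]
By~\eqref{eq:pairs}, it follows that $\Pi\var(w^*;\pi^o)\le\int_Eg^2\chi^{-1}dQ\le\nu'^2/\chi_k$. The first claim now follows from~\eqref{eq:sd}, since $B^2\Pi h^2(\bh)\le CB^2\zeta_n\to0$.

For the second claim, let $\beta\in\cC$, $v:=\beta-\bo$ and $y_i:=\pi_i(\beta)/\pi_i^o$. Then $z_{ij}:=v^\top(x_i-x_j)$ equals $\log(y_i/y_j)$, and
\[
w^{*\top}\{\pi(\beta)-\pi^o\}=\sum_{i<j}\pi_i^o\pi_j^og_{ij}(y_i-y_j).
\]
We have the elementary inequality
\begin{equation}\label{eq:elem}
\phi(z_{ij})^2+|y_i-y_j-\phi(z_{ij})|\le C\bigl\{(y_i^{1/2}-1)^2+(y_j^{1/2}-1)^2\bigr\}.
\end{equation}
Indeed, if $|\log y_i|$ and $|\log y_j|$ are both at most $1/2$, then $\phi(z_{ij})=z_{ij}$ and~\eqref{eq:elem} follows from Taylor's theorem. Otherwise the bracket is bounded away from zero, and we use $y\le2+2(y^{1/2}-1)^2$.

The sum of the brackets in~\eqref{eq:elem} over $i<j$, with weights $\pi_i^o\pi_j^o$, is at most $h^2(\beta)$. Hence~\eqref{eq:pairs} and Lemma~\ref{lem:init} give
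\[
q(v)\le C\zeta_n,\qquad
\bigl|\Pi\bigl[w^{*\top}\{\pi(\beta)-\pi^o\}\bigr]-\langle g,\phi(v^\top\Delta)\rangle\bigr|\le CB\zeta_n .
\]
Since $\|v\|_0\le2s$, condition (C) allows us to replace the inner product by $c^\top v$ at a cost $O(B\zeta_n)$. Subtracting the resulting statements for $\beta$ and for $\bh$ completes the proof.
\end{proof}

Write $\widetilde V:=V_2(\widetilde w)$, $\widehat V:=V_3(\widehat w)$ and $b_n:=BL\zeta_n=\max(a_n,a_n^{1/2})$.

\begin{proposition}\label{prop:weights}
Assume \textup{(C)}. Then
\begin{gather*}
\widetilde V\le\nu'^2/\chi_k+o(1)+O_p(b_n),\qquad \widehat V-\widetilde V=O_p(b_n),\\
\|A_3(\widehat w)-u\|_\cC=O_p(L^{-1}+B\zeta_n).
\end{gather*}
\end{proposition}

\begin{proof}
\emph{Step 1: duality.} For $L'>0$, let $\Gamma(L')$ be the set of finitely supported signed measures on $\cC$ with total variation norm at most $L'$. For such a measure $\gamma$, let $\gamma(u):=\int u\,d\gamma$ and
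\begin{align*}
f_b(\gamma)&:=\int\{\pi_b(\beta)-\pi_b(\bh)\}\,\gamma(d\beta),\\
H_b(\gamma)&:=\max_{w\in[-2B,2B]^k}\bigl\{2w^\top f_b(\gamma)-\var(w;\pi_b(\bh))\bigr\}.
\end{align*}
Put $H_{m,r}:=n_m^{-1}\sum_{b\in\cM_{m,r}}H_b$. For every bounded function $u'$ on $\cC$, the minimax theorem gives
\begin{equation}\label{eq:dual}
\min_w\bigl\{V_{m,r}(w)+2L'\|A_{m,r}(w)-u'\|_\cC\bigr\}=\sup_{\gamma\in\Gamma(L')}\bigl\{2\gamma(u')-H_{m,r}(\gamma)\bigr\}.
\end{equation}
The same identity holds for $V_m$, $A_m$ and $\sum_rH_{m,r}$.

\emph{Step 2: a uniform law of large numbers.} We show that
\begin{equation}\label{eq:ulln}
\mathcal E:=\sum_{m=2}^3\sum_r\sup_{\gamma\in\Gamma(L)}|H_{m,r}(\gamma)-\Pi_rH(\gamma)|=O_p(b_n).
\end{equation}
We use the contraction inequality of \citet{Maurer}. It states that if the functions $\Psi_b:\R^k\to\R$ are $K$-Lipschitz, and $\varepsilon_b,\varepsilon_{bi}$ are independent random signs, then over a countable index set,
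\[
\E\sup_\gamma\sum_b\varepsilon_b\Psi_b(f_b(\gamma))\le2^{1/2}K\,\E\sup_\gamma\sum_{b,i}\varepsilon_{bi}f_{bi}(\gamma).
\]
By continuity, our suprema may be taken over countable sets. The function $H_b$ is $4Bk^{1/2}$-Lipschitz in $f_b$, and it vanishes at $\gamma=0$.

Given $n_{m,r}$, the groups are independent and identically distributed. Symmetrisation and contraction therefore yield
\begin{align*}
\E\sup_{\gamma\in\Gamma(L)}\Bigl|\sum_{b\in\cM_{m,r}}H_b(\gamma)&-n_{m,r}\E_rH(\gamma)\Bigr|\\
&\le CBL\,\E\sup_{\beta\in\cC}\Bigl|\sum_{b,i}\varepsilon_{bi}\{\pi_{bi}(\beta)-\pi_{bi}(\bh)\}\Bigr|\\
&\le CBL\Bigl[1+\Bigl\{D\,\E\sup_{\beta\in\cC}\sum_bh_b^2(\beta)\Bigr\}^{1/2}\Bigr]\le CBLD .
\end{align*}
The second inequality uses Lemma~\ref{lem:cover}, the maximal inequality for $e^{CD}$ sub-Gaussian variables, and the bound $\|\pi_b(\beta)-\pi_b^o\|\le2h_b(\beta)$. The third uses Lemmas~\ref{lem:ratio} and~\ref{lem:init}.

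It remains to account for the random number of groups. By Lemma~\ref{lem:grid},
\[
\E|n_{m,r}-n_mG_r/k|\le C(nG_r)^{1/2},
\]
while Lemma~\ref{lem:init} gives
\[
\sup_{\Gamma(L)}|\E_rH|\le CBL\sup_{\cC}(\E_rh^2)^{1/2}\le CBL\{D/(nG_r)\}^{1/2}.
\]
Each summand in~\eqref{eq:ulln} thus has expectation at most $CBLD/n$. Summing over the rounds proves~\eqref{eq:ulln}.

\emph{Step 3: the value of~\eqref{eq:aux}.} Let $\iota:=\|A_2(\widetilde w)-u\|_\cC$. Taking $w=w^*$ in the definition of $H_b$ and applying Lemma~\ref{lem:oracle}, we find that
\[
\sup_{\gamma\in\Gamma(L)}\{2\gamma(u)-\Pi H(\gamma)\}\le\nu'^2/\chi_k+o(1)+O(b_n).
\]
By the summed version of~\eqref{eq:dual} with $L'=L/2$, and by~\eqref{eq:ulln},
\begin{equation}\label{eq:value}
\widetilde V+L\iota\le\nu'^2/\chi_k+o(1)+O_p(b_n).
\end{equation}

\emph{Step 4: comparison of the two subsamples.} Let $d:=\sum_r\|A_{3,r}(\widehat w)-u_r\|_\cC$. Apply~\eqref{eq:dual} with $u'=u_r$ and $L'=L$ to both subsamples. For $m=2$, the minimum is at most $V_{2,r}(\widetilde w)$. Summing over $r$ gives
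\[
\widehat V+2Ld\le\widetilde V+\mathcal E .
\]
In the other direction, duality shows that the minimum in~\eqref{eq:aux} exceeds the minimum of the same problem on subsample $3$ by at most $\mathcal E$. Evaluating the latter problem at $\widehat w$ gives
\[
\widetilde V+L\iota\le\widehat V+L(\iota+d)+\mathcal E .
\]
Adding these two inequalities yields $Ld\le2\mathcal E$, and hence $|\widehat V-\widetilde V|\le3\mathcal E$. Since $\|A_3(\widehat w)-u\|_\cC\le\iota+d$, all three claims follow from~\eqref{eq:ulln} and~\eqref{eq:value}.
\end{proof}

\subsubsection{The dominant term}

Let
\[
S:=n_3^{-1/2}\sum_{b\in\cM_3}(\widehat w_{bJ_b}-\widehat w_b^\top\pi_b^o),\qquad
V^o:=n_3^{-1}\sum_{b\in\cM_3}\var(\widehat w_b;\pi_b^o).
\]

\begin{proposition}\label{prop:clt}
Assume \textup{(C)}. Then $S=O_p\{(1+b_n)^{1/2}\}$. If $a_n\to0$, then $V^o=\widehat V+o_p(1)$ and $S=\widehat V^{1/2}\xi_n+o_p(1)$, where $\xi_n\stackrel d\to\mathcal N(0,1)$.
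\end{proposition}

\begin{proof}
Reveal subsamples $0$, $1$ and $2$ first. Then, for each round in turn, reveal the designs of subsample $3$, followed by the indices $J_b$ one at a time. By Lemma~\ref{lem:law}(ii), the summands of $S$ are martingale differences. They are bounded by $4Bn_3^{-1/2}$, and their conditional variances sum to $V^o$. By~\eqref{eq:sd},
\[
|(V^o)^{1/2}-\widehat V^{1/2}|\le4B\Bigl\{\frac1{n_3}\sum_{b\in\cM_3}h_b^2(\bh)\Bigr\}^{1/2}=O_p(B\zeta_n^{1/2})=o_p(1).
\]
Thus $V^o=O_p(1+b_n)$ by Proposition~\ref{prop:weights}. Stopping the martingale before its conditional variance exceeds $y$ gives $\PP(|S|>x)\le y/x^2+\PP(V^o>y)$. This proves the first claim.

Now suppose that $a_n\to0$. Then $b_n\to0$, $B=o(n^{1/2})$, and $V^o$, $\widehat V$ and $\widetilde V$ differ by $o_p(1)$. Choose $\sigma_n\downarrow0$ so slowly that $V^o-\widetilde V=o_p(\sigma_n^2)$ and $B=o(n^{1/2}\sigma_n)$. With additional independent random signs $\varepsilon_1,\ldots,\varepsilon_n$, put
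\[
\xi_n:=\frac{S+\sigma_nn^{-1/2}\sum_{i=1}^n\varepsilon_i}{(\widetilde V+\sigma_n^2)^{1/2}} .
\]
The denominator is known before subsample $3$ is revealed. Hence $\xi_n$ is a sum of martingale differences that are bounded by a deterministic null sequence, and whose conditional variances sum to $1+o_p(1)$. Such sums converge in distribution to $\mathcal N(0,1)$ \citep[Corollary~3.1]{HH}. Since $\sigma_n\to0$, we have $S=\widehat V^{1/2}\xi_n+o_p(1)$.
\end{proof}

\subsubsection{Completion of the proof}\label{sec:complete}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:infl} with $\epsilon/3$ in place of $\epsilon$, so that $\nu'=(1+\epsilon/3)\nu$. Take $B\ge\max(B_0,1)$, and take $k$ so large that $\chi_k(1-3/k)\ge(1+\epsilon/3)^{-2}$. Since $\zeta_n\to0$ by (B1), condition (C) holds for large $n$.

By~\eqref{eq:decomp}, Lemma~\ref{lem:init} and Proposition~\ref{prop:weights},
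\[
\widehat\theta-\theta^o=n_3^{-1/2}S+O_p(L^{-1}+B\zeta_n).
\]
Part (i) follows from Proposition~\ref{prop:clt}, because $L\ge n^{1/2}$ and $(1+b_n)^{1/2}\le2+a_n$.

In part (ii) we have $a_n\to0$, so the remainder is $o_p(n^{-1/2})$ and Proposition~\ref{prop:clt} gives the representation. Since $n_3\ge(1-3/k)n$, Proposition~\ref{prop:weights} gives $\widehat\sigma\le(1+\epsilon/3)^2\nu+o_p(1)$. As $(1+\epsilon/3)^2<1+\epsilon$, this proves (ii).

For part (iii) it suffices to show that $V^o$ is bounded away from zero in probability. Let $\beta':=\bo+n^{-1/2}e_j/c_j$, which belongs to $\cB$. Let $\omega_b$ be the range of the $k$ numbers $(\beta'-\bo)^\top x_{bi}$. By (B3) and Lemma~\ref{lem:law}(i), $\E\sum_{b\in\cM_m}\omega_b^2=O(1)$ for $m=1,3$.

Given the design, $\log\{\pi^o_{bJ_b}/\pi_{bJ_b}(\beta')\}$ has variance at most $\omega_b^2$. Its mean is a Kullback--Leibler divergence, which is at least $h_b^2(\beta')$ and, by Hoeffding's lemma, at most $\omega_b^2/8$. Unconditionally, therefore,
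\[
\max_r\{\ell_r(\bo)-\ell_r(\beta')\}=O_p(1),\qquad \sum_{b\in\cM_3}h_b^2(\beta')=O_p(1).
\]
Since $D\to\infty$, Lemma~\ref{lem:init} shows that $\beta'\in\cC$ with probability tending to one. Centring $\widehat w_b$ at its mean under $\pi_b^o$ and using the Cauchy--Schwarz inequality, we have
\[
|\widehat w_b^\top\{\pi_b(\beta')-\pi_b^o\}|\le2\var(\widehat w_b;\pi_b^o)^{1/2}h_b(\beta')+4Bh_b^2(\beta').
\]
Proposition~\ref{prop:weights}, applied at $\beta'$ and at $\bo$, now gives
\[
n^{-1/2}=u(\beta')-u(\bo)\le(V^o)^{1/2}O_p(n^{-1/2})+O_p(B/n)+o_p(n^{-1/2}).
\]
As $B=o(n^{1/2})$, the result follows.
\end{proof}

\section{Special cases and optimality}\label{sec:cases}

\subsection{Sufficient conditions for (B2)}

The first part of the next result verifies (B2) without moments. The second gives conditions under which the truncation costs nothing, so that Theorem~\ref{thm:main} recovers the classical variance bound $c^\top\Sigma^{-1}c$ up to a factor arbitrarily close to one.

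\begin{proposition}\label{prop:suff}
\begin{enumerate}[(i)]
\item Let $Z$ be time-independent, with an independent copy $Z'$, and let the censoring time $U$ be independent of the failure time given $Z$. Write $\Lambda_0(t):=\int_0^t\lambda_0$. Suppose that $\beta^{o\top}Z=O_p(1)$ and that, for a constant $\kappa\in(0,1)$ and some $t^*$,
\begin{gather}
\kappa\le\Lambda_0(t^*)\le1/\kappa,\qquad\PP(U\ge t^*\mid Z)\ge\kappa,\nonumber\\
\inf_{v:\,c^\top v=1}\PP\{|v^\top(Z-Z')|\ge\kappa\}\ge\kappa.\label{eq:sb}
\end{gather}
Then \textup{(B2)} holds.
\item For general covariates, suppose that $\Sigma$ is finite and invertible, with $c^\top\Sigma^{-1}c\le\nu^2$. Suppose also that $\sup_nQ\{\rho_t(x)>M\}\to0$ as $M\to\infty$, and that for constants $K,\alpha>0$,
\[
\int|v^\top\Delta|^{2+\alpha}\,dQ\le K(v^\top\Sigma v)^{1+\alpha/2}\qquad\text{for all }v.
\]
Then $\lim_{M\to\infty}\inf_nI_M\ge\nu^{-2}$.
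\end{enumerate}
\end{proposition}

\begin{proof}
(i) Choose $K$ with $\PP(|\beta^{o\top}Z|>K)\le\kappa/4$ for all $n$. Let
\[
y_t(z):=\PP(T\ge t\mid Z=z)\,e^{\beta^{o\top}z},\qquad \bar y_t:=\E y_t(Z).
\]
Then $\rho_t(z)=G(t)e^{\beta^{o\top}z}/\bar y_t$. The density of $Q$ with respect to the product of $d\Lambda_0(t)$ and the law of $(Z,Z')$ is $y_t(x)y_t(x')/(2\bar y_t)$.

Consider the times $t\le t^*$ with $\Lambda_0(t)\ge\kappa/2$, which have $\Lambda_0$-measure at least $\kappa/2$. At these times $\bar y_t\le\sup_{a>0}ae^{-a\kappa/2}\le2/\kappa$. If $|\beta^{o\top}z|\le K$, then also $\PP(T\ge t\mid Z=z)\ge\kappa\exp(-e^K/\kappa)$. Hence, when $|\beta^{o\top}x|$ and $|\beta^{o\top}x'|$ are at most $K$, the density is bounded away from zero, and $(t,x,x')\in E(M,1/M)$ for a large constant $M$. Among such pairs $(x,x')$, those with $|v^\top\Delta|\ge\kappa$ have probability at least $\kappa/2$ under the law of $(Z,Z')$. This bounds $I_M$ from below.

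(ii) If $c^\top v=1$, then $v^\top\Sigma v\ge\nu^{-2}$. Shrink $v$ until equality holds; this can only decrease the integral defining $I_M$. The resulting functions $(v^\top\Delta)^2$ are uniformly integrable over $v$ and $n$. Since $Q\{G(t)<1/M\}\le1/M$, the $Q$-measure of the complement of $E(M,1/M)$ tends to zero uniformly in $n$. The claim follows.
\end{proof}

For $c=e_1$, condition~\eqref{eq:sb} holds if $Z_1$ has a uniformly bounded conditional density given the other covariates. It also holds if $Z_1\in\{0,1\}$ has conditional mean bounded away from zero and one. In both cases this follows by conditioning on $Z'$ and $Z_2,\ldots,Z_p$. The other covariates may, for instance, be Cauchy distributed or linearly dependent.

\subsection{Bounded covariates}\label{sec:ybs}

The assumptions of \citet{YBS} allow the information to be carried by rare events, so they need not imply (B2). We cover this situation by verifying (C) directly.

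\begin{corollary}\label{cor:ybs}
Suppose that, for a constant $K$ and every $t$, we have $\|Z(t)\|_\infty\le K$ and $|\beta^{o\top}Z(t)|\le K$ almost surely. Let $\|c\|_1=1$, $c^\top\Sigma^{-1}c\to\nu^2\in(0,\infty)$ and $d_o\ge1$, and assume that
\begin{equation}\label{eq:new}
\Sop\,d_o\log(np)\log n=o(n^{1/2}).
\end{equation}
Fix $\epsilon\in(0,1]$. Take $s=d_o+1$, $\eta=(\log n)/n$, $B=\max(1,2K\Sop)$, and $k$ a sufficiently large constant. Then the conclusions of Theorem~\ref{thm:main}(ii) hold. If $\|c\|_\infty$ is bounded away from zero, then so does the conclusion of Theorem~\ref{thm:main}(iii).
\end{corollary}

\begin{proof}
Since $\Sop\ge c^\top\Sigma^{-1}c$, condition~\eqref{eq:new} gives $a_n\to0$ and $s=o(n^{1/2})$. Hence $B^2\zeta_n\to0$ and $s\Sop\zeta_n\to0$. With $M:=\max(2,e^{2K})$, the complement of $E$ has $Q$-measure at most $\eta\le\zeta_n$.

Let $g:=c^\top\Sigma^{-1}\Delta$. Then $|g|\le B$, $\int g^2\,dQ=c^\top\Sigma^{-1}c$ and $\int g\,v^\top\Delta\,dQ=c^\top v$. If $2K\|v\|_1\le1$, then $\phi(v^\top\Delta)=v^\top\Delta$, and so
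\[
|c^\top v-\langle g,\phi(v^\top\Delta)\rangle|\le B\zeta_n.
\]
If instead $2K\|v\|_1>1$ and $\|v\|_0\le2s$, let $v':=v/(2K\|v\|_1)$. The smallest eigenvalue of $\Sigma$ is at least $1/\Sop$, so
\[
q(v)\ge q(v')\ge v'^\top\Sigma v'-\eta\ge\frac1{8K^2s\Sop}-\zeta_n .
\]
This eventually exceeds any fixed multiple of $\zeta_n$. Thus (C) holds with $\nu'=(1+\epsilon/3)\nu$ for large $n$, and the argument of Section~\ref{sec:complete} applies. Finally, (B3) holds when $\|c\|_\infty$ is bounded away from zero.
\end{proof}

The proofs of \citet{YBS} treat $\exp(K\|\bo\|_1)$ as a constant, which implies that the linear predictor is bounded. Their condition~\eqref{eq:ybs} gives
\[
\Sop^2\,d_o\log^{3/2}(np)=o(n^{1/2}).
\]
It therefore implies~\eqref{eq:new} whenever $d_o\log^{1/2}(np)\log^2n=O(n^{1/2})$. This leaves out at most a factor $\log n$ at the top of their range for $d_o$, where Theorem~\ref{thm:main} still applies if (B2) holds. Condition~\eqref{eq:new} has one power of $\Sop$ in place of two, and does not involve the sparsity of $\Sigma^{-1}$.

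\subsection{A lower bound}

The rate in Theorem~\ref{thm:main}(i) cannot be improved, even for bounded covariates. In particular, in the setting below, no estimator is uniformly $n^{1/2}$-consistent when $s\log(np)/n^{1/2}\to\infty$.

\begin{theorem}\label{thm:lower}
There are universal constants $\nu,c_0>0$ with the following property. Let $c=e_1$, $s\ge2$, $p\ge\max(n,s^3)$ and $s\log p\le n$. Let $\mathcal P$ be the class of Cox models with time-independent covariates in $\{0,1,2\}^p$, $d_o\le s$ and $I_2\ge\nu^{-2}$. Then, for all large $n$ and every estimator $\check\theta$,
\[
\sup_{\mathcal P}\PP\Bigl\{|\check\theta-\bo_1|\ge c_0\Bigl(n^{-1/2}+\frac{s\log(np)}n\Bigr)\Bigr\}\ge\frac13 .
\]
\end{theorem}

\begin{proof}
\emph{The models.} Let $\varpi:=(\log p)/(8n)$, so that $s\varpi\le1/8$. Let $Z_1$ be uniform on $\{0,1\}$. Given $Z_1$, let $Z_2,\ldots,Z_p$ be independent. If $Z_1=0$, each equals $1$ with probability $2\varpi$; if $Z_1=1$, each equals $2$ with probability $\varpi$. They equal zero otherwise.

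For a log-linear function $\rho$ with $\E\rho(Z)=1$ and $\rho\le2$, take the failure hazard to be $\rho(Z)/4$ and the censoring hazard to be $1-\rho(Z)/4$. Then $T$ is standard exponential and independent of $(Z,\delta)$, and $\PP(\delta=1\mid Z)=\rho(Z)/4$. We use three choices of $\rho$.
\begin{enumerate}[(a)]
\item $\rho=1$, for which $\bo_1=0$.
\item $\rho=1+n^{-1/2}(2Z_1-1)$, for which $\bo_1\ge2n^{-1/2}$.
\item $\rho=\rho_{\mathcal S}:=\prod_{j\in\mathcal S}W_j$, where $\mathcal S\subseteq\{2,\ldots,p\}$ has $s-1$ elements and $W_j:=2^{-Z_j}/\mu_{Z_1}$, with $\mu_0:=1-\varpi$ and $\mu_1:=1-3\varpi/4$.
\end{enumerate}
In (c) we have $\E(W_j\mid Z_1)=1$ and $\rho_{\mathcal S}\le(1-\varpi)^{-s}\le2$. Also
\[
\bo_1=-(s-1)\log(\mu_1/\mu_0)\le-(s-1)\varpi/4 .
\]

\emph{The models belong to $\mathcal P$.} Let $X,X'$ be independent, each with density $\rho$ with respect to the law of $Z$. We have $\rho_t=\rho$ and $Q\{E(2,1/2)\}=1/16$. It therefore suffices to bound $\E\min(\Xi^2,1)$ from below, where $\Xi:=v^\top(X-X')$ and $v_1=1$.

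For $n\ge4$, we have $\PP(X_1=1)\in[1/2,3/4]$. Given $X_1$, the other coordinates are independent, and each is non-zero with probability at most $2\varpi$. When $X_1=0$, this probability is also at least $\varpi$. The two conditional means of $X_j$ agree, except for at most $s$ indices, for which they differ by at most $2\varpi$. Put $a:=\varpi\sum_{j\ge2}\min(v_j^2,1)$.

If $a\le1/400$, condition on $X_1=1$ and $X_1'=0$. With probability at least $1-4a$, we have $X_j=X_j'=0$ for every $j$ with $|v_j|>1$. The sum of $v_j(X_j-X_j')$ over the remaining $j\ge2$ has variance at most $10a$, and its mean is at most $2s\varpi\le1/4$ in absolute value. By Chebyshev's inequality, $\Xi\ge1/2$ with conditional probability at least $1-164a\ge1/2$.

If $a>1/400$, condition on $X_1=X_1'=0$. By independence,
\[
\E\cos(y\Xi)\le e^{-\psi(y)},\qquad\psi(y):=\varpi\sum_{j\ge2}\{1-\cos(yv_j)\}.
\]
We have $0\le\psi\le2a$ on $[0,1]$, and $\int_0^1\psi\ge a/7$. By concavity, $1-e^{-\psi}\ge\psi\,(1-e^{-2a})/(2a)$ on $[0,1]$. Hence, conditionally,
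\[
2\,\E\min(\Xi^2,1)\ge\int_0^1\{1-\E\cos(y\Xi)\}\,dy\ge(1-e^{-2a})/14 .
\]
In both cases we obtain a universal positive lower bound.

\emph{The models are hard to distinguish.} Consider the likelihood ratios, for one individual, of the models $\rho$ and $\rho'$ with respect to model (a). Their product has expectation $1+\{\E(\rho\rho')-1\}/3$ under (a). For $n$ individuals, the chi-squared divergence of (b) from (a) is therefore at most $e^{1/3}-1<0.4$.

Next, $\E(W_j^2\mid Z_1)\le1/\mu_0\le e^{2\varpi}$, so $\E(\rho_{\mathcal S}\rho_{\mathcal S'})\le e^{2\varpi|\mathcal S\cap\mathcal S'|}$. Let $\mathcal S$ and $\mathcal S'$ be independent and uniformly distributed. A given set of $l$ indices lies in $\mathcal S'$ with probability at most $\{s/(p-1)\}^l$. The chi-squared divergence of the uniform mixture of the models (c) from (a) is thus at most
\[
\E\,p^{|\mathcal S\cap\mathcal S'|/4}-1\le\Bigl(1+\frac{sp^{1/4}}{p-1}\Bigr)^s-1\to0 ,
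\]
because $s^2\le p^{2/3}$.

For large $n$, both total variation distances are at most $0.4^{1/2}/2<1/3$. Any test of (a) against (b), or against the mixture, then has an error probability of at least $1/3$. Consequently, in each comparison, some model makes $\check\theta$ err by at least half the separation in $\bo_1$ with probability at least $1/3$. The larger of the two separations is at least a constant multiple of $n^{-1/2}+s\log(np)/n$.
\end{proof}

\section*{Appendix}

Throughout the Appendix, $k$ is fixed, $\eta\ge(\log n)/n$ and $n$ is large. The constants depend only on $k$.

\begin{lemma}\label{lem:grid}
With probability tending to one, the following hold.
\begin{enumerate}[(i)]
\item We have $G(t)<\eta$ for all $t>t_R$, and $\{G(t)/G_r\}^{k-1}\ge e^{-3/k}$ for all $t$ in round $r$ and all $r$.
\item In every non-empty round, $n_{1,r}\ge n_1G_r/(2k)$. Also, given subsample $0$, $\E|n_{m,r}-n_mG_r/k|\le C(nG_r)^{1/2}$.
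\end{enumerate}
\end{lemma}

\begin{proof}
Let $l_r:=\lceil n_0e^{-r/k^2}\rceil$, so that $\sum_{r\le R}1/l_r\le C/(n\eta)\to0$. By the quantile transformation, we may suppose that $G_{r+1}\le U_{(l_r)}\le G(t_r)$, where $U_{(l)}$ is the $l$th smallest of $n_0$ independent uniform variables. This variable has mean $l/(n_0+1)$, and its variance is at most $1/l$ times its squared mean. By Chebyshev's inequality and a union bound, with probability tending to one,
\[
G(t_r)\ge e^{-(r+1)/k^2}\quad\text{and}\quad G_{r+1}\le e^{-(r-1)/k^2}\qquad\text{for all }r\le R.
\]
Thus $G_{R+1}<\eta$, and $G(t)/G_r\ge e^{-3/k^2}$ in round $r$. This proves (i).

In a non-empty round we have $G_r\ge G(t_r)$, so the sum of $1/(nG_r)$ over such rounds tends to zero. Now $n_{m,r}$ is the integer part of $1/k$ times a binomial variable with parameters $n_m$ and $G_r$. Part (ii) follows from the binomial variance and Chebyshev's inequality.
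\end{proof}

\begin{lemma}\label{lem:law}
Condition on subsample $0$, and fix $m\in\{1,2,3\}$ and a round $r$.
\begin{enumerate}[(i)]
\item Given $n_{m,r}$, the groups are independent and identically distributed. For $f\ge0$,
\[
\Pi_rf=\int_{(t_{r-1},t_r]}\Bigl\{\frac{G(t)}{G_r}\Bigr\}^{k-1}\int f(t,x_1,\ldots,x_k)\,\frac1k\sum_{i=1}^k\rho_t(x_i)\,dP_t^{\otimes k}\,F_1(dt).
\]
\item Given $\mathcal F_{t_{r-1}}$, the other subsamples, the identities of the groups that yield matched sets, and their designs, the indices $J_b$ for $b\in\cM_{m,r}$ are independent with laws $\pi_b^o$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given which individuals have $T>t_{r-1}$, their data are independent draws from the law conditional on this event. This proves the first statement.

Fix $k$ individuals, labelled $1,\ldots,k$, and an event $\Omega\in\mathcal F_{t_{r-1}}$. Since the integrand below is predictable, the compensation formula gives
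\begin{align*}
\E\bigl(1_\Omega f\,1_{\{J=i\}}\bigr)
&=\E\,1_\Omega\int_{(t_{r-1},t_r]}f\bigl(t,Z_1(t),\ldots,Z_k(t)\bigr)\prod_{j=1}^kY_j(t)\,dN_i(t)\\
&=\E\,1_\Omega\int_{t_{r-1}}^{t_r}f\bigl(t,Z_1(t),\ldots,Z_k(t)\bigr)\prod_{j=1}^kY_j(t)\,e^{\beta^{o\top}Z_i(t)}\lambda_0(t)\,dt .
\end{align*}
Here the subscripts label individuals. For the formula in (i), take $\Omega$ to be the whole space, sum over $i$ and use independence. Then divide by $G_r^k$ to obtain $\E_rf$.

For (ii), note that $e^{\beta^{o\top}x_i}=\pi_i^o\sum_je^{\beta^{o\top}x_j}$. The display therefore gives $\E(1_\Omega f1_{\{J=i\}})=\E(1_\Omega f\pi_i^o)$, which identifies the conditional law for one group. The groups are determined by $\mathcal F_{t_{r-1}}$ and are conditionally independent given it. They are also independent of the other subsamples.
\end{proof}

\begin{lemma}\label{lem:cover}
For any collection of at most $2n$ designs, $\cB$ can be partitioned into at most $e^{CD}$ classes with the following property. If $\beta$ and $\beta'$ lie in the same class, then for every design $b$ in the collection,
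\[
\|\pi_b(\beta)-\pi_b(\beta')\|_\infty\le n^{-2},\qquad|h_b^2(\beta)-h_b^2(\beta')|\le2k/n .
\]
\end{lemma}

\begin{proof}
The set $\cB$ is a union of at most $p^s$ subspaces of dimension at most $s$. Within each, classify $\beta$ according to which of the inequalities
\[
\beta^\top(x_{bj}-x_{bi})\ge l/n^3,\qquad l\in\mathbb Z,\ |l|\le n^4,
\]
it satisfies. There are $K\le Cn^5$ inequalities, and $K$ half-spaces divide $\R^s$ into at most $(K+1)^s$ classes. This gives the count.

Now $\pi_{bi}=1/\sum_je^{y_j}$, where $y_j:=\beta^\top(x_{bj}-x_{bi})$ and $y_i=0$. For $j\ne i$ we have $|\partial\pi_{bi}/\partial y_j|\le e^{-|y_j|}$. For two members of a class, the values of $y_j$ differ by at most $n^{-3}$, or are both at least $n$, or are both below $-n$. Hence $\pi_{bi}$ changes by at most $k(n^{-3}+e^{-n})\le n^{-2}$. The second bound follows from the identity $h_b^2(\beta)=2-2\sum_i\{\pi_{bi}(\beta)\pi_{bi}^o\}^{1/2}$.
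\end{proof}

The last lemma compares empirical and population Hellinger distances. Its proof is a symmetrisation with an offset, as in \citet{LRS}.

\begin{lemma}\label{lem:ratio}
Condition on subsample $0$ and on $n_{m,r}$. Let $W$ be either of
\[
\sup_{\beta\in\cB}\Bigl\{\sum_{b\in\cM_{m,r}}h_b^2(\beta)-2n_{m,r}\E_rh^2(\beta)\Bigr\},\quad
\sup_{\beta\in\cB}\Bigl\{n_{m,r}\E_rh^2(\beta)-2\sum_{b\in\cM_{m,r}}h_b^2(\beta)\Bigr\}.
\]
Then $\E W\le CD$ and $\PP(W>CD)\le e^{-D}$.
\end{lemma}

\begin{proof}
Let $y_l(\beta)\in[0,2]$ be the value of $h^2(\beta)$ for the $l$th group, and let $y_l'(\beta)$ be its value for an independent copy of that group. Apply Jensen's inequality, and then interchange each group with its copy according to an independent random sign $\varepsilon_l$. In both cases this gives
\[
\E e^{W/5}\le\E\exp\Bigl[\sup_{\beta\in\cB}\sum_l\Bigl\{\frac3{10}\varepsilon_l(y_l-y_l')-\frac1{10}(y_l+y_l')\Bigr\}\Bigr].
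\]
For fixed $\beta$, the expectation of the exponential over the signs is at most
\[
\exp\sum_l\Bigl\{\frac9{200}(y_l-y_l')^2-\frac1{10}(y_l+y_l')\Bigr\}\le1,
\]
because $(y_l-y_l')^2\le2(y_l+y_l')$. By Lemma~\ref{lem:cover}, the supremum exceeds a maximum over $e^{CD}$ points by at most $C$. Hence $\E e^{W/5}\le e^{CD}$, and the two claims follow from the inequalities of Jensen and Markov.
\end{proof}

\end{document}
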